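# Non-Exclusive Data Trading With Overlapping Collectors: A Coded Auction Mechanism and the Constant π²/6

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the data market of Cao, Chen, and Liu, agents trade amounts of data. When the same data can be sold repeatedly, the holdings of different collectors overlap, so that model ties each user to one collector. We ask how much extra data the collectors must carry for amounts from different collectors to add up. Datasets are assumed large, and a user is credited only with the original records she can recover. With plain records, no constant overhead factor suffices. If the owners encode their data, any factor above π²/6 suffices for all users simultaneously. When data are sold as interchangeable units, namely independent random linear combinations of records drawn from one distribution, the optimal factor is exactly π²/6, over every finite field and under optimal decoding. For arbitrary codes, we prove a lower bound of 3/2, and the exact value 5/4 when each user reaches at most two collectors. With no overhead, coding delivers a fraction 0.708 of every user's nominal amount, whereas plain records guarantee only 1 − 1/e. The codes extend the iterative auction to price-taking users with several collectors. Our main inequality also shows that, in every linear code on K records, recovering a record takes at least πK/4 random reads on average.**

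***Index Terms*—Data trading, fountain codes, iterative auction, matroid rank, non-exclusive data, social welfare.**

## I. Introduction

Data can be copied, and the same records often reach a buyer through several intermediaries. For example, a software company may buy social network posts from two scraping firms, only to find that many posts appear in both files. A researcher may obtain the same hospital records from two repositories. In both cases, the buyer receives less than the sum of the amounts she bought.

Cao, Chen, and Liu [1] coordinate data owners, collectors, and users by an iterative auction in the tradition of [2]. Their auction prices amounts and never specifies which records change hands. For non-exclusive data, they avoid duplicate purchases by assigning every user to a single collector. Later studies of non-rival data markets focus on equilibrium prices and contracts [3]–[5]. We ask whether the single-collector restriction can be removed: *can amounts from different collectors be made additive, and at what cost?*

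The question belongs to the general topic of retrieving content from several sources. For plain records it is a coverage problem, with the familiar constant $1-1/e$ [6], [7]. Erasure codes remove duplication for users who download an entire file [8], [9]. Users who need only part of a file are studied in multiple description coding [10], [11] and in the theory of Luby transform (LT) codes [12]–[15]. Tradeoffs between the performances of a linear code at two erasure rates appear in [16]. For the related random access problem, Bar-Lev *et al.* [17] proved that some record among $K$ needs at least $(K+1)/2$ random reads in expectation. Hofmeister *et al.* [18] obtained the asymptotic bound $\pi K/4$ for symmetric binary codes under peeling decoding.

However, these results leave two difficulties. First, a data market has small and large users at the same time. Plain records suit the former, dense codes suit the latter, and each collector must serve both from one stock. Second, the sharp calculations in [14], [15], [18] concern a particular code family and a particular decoder. They do not show what the market could achieve with other codes.

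The contributions of this paper are as follows.

1) We formulate non-exclusive trading with several collectors per user. A layered code makes amounts additive with any overhead above $\pi^2/6$, and delivers a fraction $0.708$ with no overhead. It applies the layering and binning idea of [10].
2) We prove an inequality on the recovery probabilities of every linear fountain code under optimal decoding. It shows that $\pi^2/6$ is the exact optimum in this class, and it extends the bound $\pi K/4$ to all linear codes and all $K$. The key tool is a concavity lemma of Dughmi, Roughgarden, and Yan [19] from combinatorial auctions. To our knowledge, the inequality is new.
3) We show that no code, even a nonlinear one tailored to the market, has worst-case overhead below $3/2$. For users with at most two collectors, we determine the optimal tradeoff over all codes.
4) We incorporate the codes into an iterative auction for price-taking agents.

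The rest of the paper is organized as follows. Section II presents the model, and Section III designs the codes and the auction. Section IV proves the lower bounds and economic properties. Section V gives two extensions, Section VI compares the constants, and Section VII concludes.

## II. Model

In this section, we describe the agents, define the delivery of an amount of data, and formulate the welfare problem.

### A. Data Agents

There are $M$ owners, $N$ collectors, and $L$ users. Owner $m$ has $C_m>0$ data and authorizes collector $n$ to take an amount $x_{mn}$, of which it takes $y_{mn}$. User $l$ obtains an amount $z_{ml}$ of owner $m$'s data. The losses $U_m(\mathbf x_m)$ and $V_n(\mathbf y_n)$ are convex, and the gains $W_l(\mathbf z_l)$ are concave. All are continuous and nondecreasing, and vanish at zero.

User $l$ has access to a nonempty set $\Gamma_l$ of collectors. The non-exclusive model of [1] is the case $|\Gamma_l|=1$. As in [1], losses depend only on volumes. We keep this assumption when the data are encoded.

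### B. Delivery Schemes

Fix an owner and normalize her total amount to one. Her dataset is a vector $\xi\in\mathbb F^K$ of $K$ records, where $\mathbb F$ is a finite field. Since amounts are divisible, we allow $K$ and $|\mathbb F|$ to be as large as needed.

A *delivery scheme* gives collector $n$ the value of a publicly known map $E_n:\mathbb F^K\to\mathbb F^{k_n}$. The collector's *volume* is $k_n/K$. For a set $\Gamma$ of collectors, let $R(\Gamma)$ be the set of indices $r$ such that $\xi_r$ is a function of $(E_n(\xi))_{n\in\Gamma}$. A user with access to $\Gamma$ receives the amount $|R(\Gamma)|/K$. Combinations that she cannot decode are worth nothing to her.

*Definition 1:* Let $0<\alpha\le1$ and $\kappa>0$. The pair $(\alpha,\kappa)$ is *achievable* if, for every $N$ and all nominal amounts $y_1,\dots,y_N\ge0$, some scheme satisfies

$$\frac{k_n}{K}\le\kappa y_n\quad\forall n,\qquad \frac{|R(\Gamma)|}{K}\ge\alpha\min\Big\{1,\sum_{n\in\Gamma}y_n\Big\}\quad\forall\Gamma. \tag{1}$$

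We call $\kappa$ the *overhead*. When $\alpha=1$, nominal amounts add up until the dataset is exhausted.

Plain records cannot achieve $\alpha=1$, by a standard coverage argument. Take $y_n=1/d$ with $d\ge\kappa$, and draw $d$ collectors independently and uniformly. They are distinct with probability at least $1-d^2/N$. By Jensen's inequality, they cover an expected fraction at most $1-(1-\kappa/d)^d$ of the records. Letting $N\to\infty$ and then $d\to\infty$ gives

$$\alpha\le1-e^{-\kappa}. \tag{2}$$

### C. Interchangeable Units

A market in amounts is simplest when one unit of data is as good as another, whoever collected it. We model this by a *linear fountain*, which is an arbitrary probability distribution $\nu$ on $\mathbb F^K$. Each unit is $\langle g,\xi\rangle$ for an independently drawn public vector $g\sim\nu$. Record $r$ is recoverable exactly when the basis vector $e_r$ lies in the span of the received vectors. Sampling plain records at random is a special case.

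*Definition 2:* A sequence of linear fountains with $K\to\infty$ *achieves* $(\alpha,\kappa)$ if, for every $t>0$, the expected fraction of records recoverable from $\lfloor\kappa tK\rfloor$ units has lower limit at least $\alpha\min\{1,t\}$.

One may equivalently use a Poisson number of units with mean $\kappa tK$. Indeed, this number divided by $K$ tends to $\kappa t$ in probability, recovery is monotone in the number of units, and the target is continuous in $t$.

### D. Social Welfare Maximization

Given $(\alpha,\kappa)$, put $\rho=\alpha/\kappa$. The problem $\mathbf{SWM}(\alpha,\kappa)$ is

$$\text{Maximize}_{\mathbf X,\mathbf Y,\mathbf Z}\quad\sum_lW_l(\mathbf z_l)-\sum_mU_m(\mathbf x_m)-\sum_nV_n(\mathbf y_n) \tag{3}$$

$$\text{s.t.}\quad y_{mn}\le x_{mn},\qquad z_{ml}\le\rho\sum_{n\in\Gamma_l}y_{mn}, \tag{4}$$

$$x_{mn},y_{mn}\in[0,\kappa C_m],\qquad z_{ml}\in[0,\alpha C_m]. \tag{5}$$

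If $(\alpha,\kappa)$ is achievable, every feasible allocation can be delivered by applying (1) to each owner with nominal amounts $y_{mn}/(\kappa C_m)$. The problem $\mathbf{SWM}(1,1)$ describes an ideal market without overlap. No scheme can beat it, because a user cannot recover more records than her collectors hold symbols.

Our results are expressed through the increasing convex function

$$\Psi(z)=z+(1-z)\ln(1-z)=\sum_{k\ge2}\frac{z^k}{k(k-1)},\qquad 0\le z\le1,$$

with $\Psi(1)=1$, and through

$$\kappa^*(\alpha)=\alpha+\int_0^1\frac{\Psi(\alpha t)}{t^2}\,dt=\alpha+\sum_{k\ge2}\frac{\alpha^k}{k(k-1)^2}. \tag{6}$$

Since $\frac1{k(k-1)^2}=\frac1{(k-1)^2}-\frac1{k(k-1)}$, we have $\kappa^*(1)=\pi^2/6$.

## III. Mechanism Design

In this section, we construct two codes and then state the auction.

A *parity* on a set of records is a linear combination of them whose coefficients come from one row of a Cauchy matrix. Over a large enough field such a matrix exists in any required size, and all its square submatrices are nonsingular. Hence $b$ parities from distinct rows determine the set whenever at most $b$ of its records are unknown.

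### A. The Layered Code

Each collector stores its first layers in full and compresses later layers more and more. A user needs a later layer only if her nominal amount is large. In that case she already knows much of the layer from her other collectors.

*Theorem 1:* The pair $(\alpha,\kappa)$ is achievable whenever $\kappa>\kappa^*(\alpha)$. In particular, $(1,\kappa)$ is achievable for every $\kappa>\pi^2/6$, and $(0.708,1)$ is achievable.

*Proof:* Collectors with $y_n=0$ receive nothing and are ignored. First suppose $\alpha<1$. The function

$$u(t)=-\frac{\ln(1-\alpha t)}{t}$$

increases on $[0,1]$ from $u(0)=\alpha$ to $u_1=-\ln(1-\alpha)$. Let $\tau(v)$ be its inverse on $[\alpha,u_1]$, and set $\tau(v)=0$ for $0\le v<\alpha$. Define the nonincreasing function

$$\theta(v)=e^{-v\tau(v)}=1-\alpha\tau(v).$$

Using $\int_0^{u_1}\tau(v)\,dv=\int_0^1(u_1-u(t))\,dt$, we get

$$\int_0^{u_1}\theta(v)\,dv=(1-\alpha)u_1+\alpha\int_0^1u(t)\,dt=\alpha-\Psi(\alpha)+\sum_{k\ge2}\frac{\alpha^k}{(k-1)^2}=\kappa^*(\alpha). \tag{7}$$

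Choose an integer $J$ such that $\Delta=u_1/J$ satisfies $\kappa^*(\alpha)+\Delta<\kappa$. By increasing each $y_n$ by an arbitrarily small factor, we may assume that $p_n=1-e^{-\Delta y_n}$ is rational.

Give each record one mark in $\{1,\dots,J,\infty\}$ for each collector. Arrange that the marks of a uniformly random record are independent, and that its mark for collector $n$ equals $j\le J$ with probability $p_n(1-p_n)^{j-1}$. These proportions hold exactly for all multiples $K$ of a common denominator. Layer $j$ of collector $n$ consists of the records whose mark for $n$ is $j$.

For $j=0,\dots,J-1$, collector $n$ stores $\lfloor Kp_n\theta(j\Delta)\rfloor$ parities on its layer $j+1$. As $p_n\le\Delta y_n$, its volume is at most

$$y_n\Delta\sum_{j=0}^{J-1}\theta(j\Delta)\le y_n\big(\kappa^*(\alpha)+\Delta\big).$$

Consider $\Gamma$ with $t=\sum_{n\in\Gamma}y_n>0$. The first $j$ layers of the collectors in $\Gamma$ together contain a fraction $1-e^{-j\Delta t}$ of the records. The user decodes layers in order and stops when this fraction reaches $\alpha\min\{1,t\}$. This happens by $j=J$, since $1-(1-\alpha)^t\ge\alpha\min\{1,t\}$.

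Suppose she has decoded $j\ge0$ layers without stopping, and put $v=j\Delta$. Then $t>\tau(v)$, because $0<t\le\tau(v)$ would imply $v\ge u(t)$ and hence $1-e^{-vt}\ge\alpha t$. For $n\in\Gamma$, the number of records in layer $j+1$ of $n$ that lie in none of the decoded layers is

$$Kp_ne^{-vt}\le Kp_ne^{-v\tau(v)}=Kp_n\theta(v).$$

This number is an integer, so the stored parities determine the layer. By induction, (1) holds.

Now let $\alpha=1$. Take $\beta<1$ and $\kappa'>\kappa^*(\beta)$, and apply the scheme for $(\beta,\kappa')$ to the amounts $y_n/\beta$. The user recovers a fraction at least $\min\{\beta,t\}$. In addition, give collector $n$ a further $\lceil Ky_n(1-\beta)/\beta\rceil$ parities on the whole dataset, using disjoint rows for different collectors. A user with $t>\beta$ has at least $(1-\beta)K$ such parities and at most $(1-\beta)K$ unknown records, so she recovers everything. The volume is at most $y_n(\kappa'+1-\beta)/\beta+1/K$. This is below $\kappa y_n$ when $\beta$ is close to $1$, $\kappa'$ is close to $\kappa^*(\beta)$, and $K$ is large.

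Finally, at $\alpha=0.708$, the terms of (6) through $k=6$ sum to less than $0.9983$. The remaining terms sum to at most $\alpha^7/(252(1-\alpha))<0.0013$. Thus $\kappa^*(0.708)<1$. ∎

### B. The Fountain Code

The layered code depends on the allocation and may need very many records. For $\alpha=1$, the same overhead is attained by an LT code [12] that needs no knowledge of the market. To produce a unit, draw $k\ge1$ with probability $6/(\pi^2k^2)$ and add up $k$ independently and uniformly chosen records.

*Theorem 2:* Over every finite field, this fountain achieves $(1,\pi^2/6)$.

*Proof:* We use the tree analysis of [13]. Take a Poisson number of units with mean $\pi^2tK/6$. The numbers of units with $k$ summands are independent Poisson variables with means $tK/k^2$. Discard the units with $k>k_0$.

As $K\to\infty$, a fixed-depth neighborhood of a record in the incidence graph contains a cycle or a repeated summand with vanishing probability. It converges in law to the tree in which, for each $k\le k_0$, a record has a Poisson number of child units with mean $t/k$, each having $k-1$ child records. A record is recoverable if all children of one of its child units are recoverable. The probability of recovery within $j$ levels of the tree therefore satisfies

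$$z_0=0,\qquad z_{j+1}=1-\exp\Big(-t\sum_{k\le k_0}\frac{z_j^{k-1}}k\Big),$$

where $0^0=1$. Letting $k_0\to\infty$ with $j$ fixed replaces the sum by $-\ln(1-z_j)/z_j$. The resulting sequence increases to a limit $z\in(0,1]$. If $z<1$, the fixed point equation gives $z=t$. Hence the lower limit of the recovery probability is at least $\min\{1,t\}$. ∎

### C. Summary of Algorithm

Algorithm 1 adapts the non-exclusive auction of [1] to (3)–(5). Agents take prices as given and bid their desired amounts directly.

**Algorithm 1: The Coded Iterative Auction.**

1. Fix an achievable pair $(\alpha,\kappa)$, a step size $\delta>0$, and nonnegative prices $\mu_{mn},\eta_{ml}$.
2. Repeat Steps 3–6 until convergence. All bids lie in the ranges (5).
3. Owner $m$ bids the maximizer of $\sum_n\mu_{mn}x_{mn}-U_m(\mathbf x_m)$.
4. Collector $n$ bids the maximizer of $\sum_m\big(\rho\sum_{l:n\in\Gamma_l}\eta_{ml}-\mu_{mn}\big)y_{mn}-V_n(\mathbf y_n)$.
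5. User $l$ bids the maximizer of $W_l(\mathbf z_l)-\sum_m\eta_{ml}z_{ml}$.
6. The designer announces the new prices
$$\mu_{mn}\leftarrow\big(\mu_{mn}+\delta(y_{mn}-x_{mn})\big)^+,\qquad \eta_{ml}\leftarrow\Big(\eta_{ml}+\delta\Big(z_{ml}-\rho\sum_{n\in\Gamma_l}y_{mn}\Big)\Big)^+.$$
7. The owners encode and deliver the limiting allocation. The payments are the linear terms in Steps 3–5.

## IV. Optimality and Economic Properties of the Mechanism

In this section, we show that no linear fountain improves on $\kappa^*(\alpha)$. We then bound arbitrary schemes and analyze the auction.

### A. Optimality Among Linear Fountains

For $\mathbf w=(w_g)_{g\in\mathbb F^K}\succeq\mathbf 0$, let the random set $S_{\mathbf w}$ contain each vector $g$ independently with probability $1-e^{-w_g}$. Define $F(\mathbf w)=\mathbb E\operatorname{rank}S_{\mathbf w}$. The concavity in the next lemma is due to [19]. We include its short proof.

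*Lemma 1:* The function $F$ is concave, and $\partial F/\partial w_g=\Pr(g\notin\operatorname{span}S_{\mathbf w})$.

*Proof:* For any set function $f$, differentiation gives

$$\frac{\partial}{\partial w_g}\mathbb Ef(S_{\mathbf w})=\mathbb E\big[f(S_{\mathbf w}\cup\{g\})-f(S_{\mathbf w})\big].$$

One application yields the first derivative. A second shows that $-\partial^2F/\partial w_g\partial w_{g'}$ is the probability that $g$ and $g'$ are nonzero and proportional modulo $\operatorname{span}S_{\mathbf w}$. This includes the case $g=g'$. For fixed $S_{\mathbf w}$, the indicator matrix of this relation consists of diagonal all-one blocks and zeros, so it is positive semidefinite. Thus the Hessian of $F$ is negative semidefinite. ∎

We can now prove the main inequality. The idea is to compare a fountain with plain sampling that recovers each record with the same probability.

*Theorem 3:* Let $\nu$ be any linear fountain on $K$ records. Let $P_r(s)$ be the probability that record $r$ is recoverable from a Poisson number of units with mean $s$. Then, for every $s_0>0$,

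$$\frac1{s_0}\sum_{r=1}^KP_r(s_0)+\sum_{r=1}^K\int_0^{s_0}\frac{\Psi(P_r(s))}{s^2}\,ds\le1. \tag{8}$$

*Proof:* The set of received vectors has the law of $S_{s\nu}$. Put $h(s)=F(s\nu)$, so that $sh'(s)=\nabla F(s\nu)\cdot s\nu$.

Fix $s>0$ and write $q_r=1-P_r(s)\ge e^{-s}$. Define $\mathbf w$ by $w_{e_r}=-\ln q_r$, and $w_g=0$ for all other $g$. The basis vectors are independent, so $F(\mathbf w)=\sum_r(1-q_r)$. By Lemma 1, the partial derivative of $F$ at $s\nu$ in the coordinate $e_r$ is $q_r$. The tangent inequality at $s\nu$ now reads

$$\sum_r(1-q_r)\le F(s\nu)+\nabla F(s\nu)\cdot(\mathbf w-s\nu)=h(s)-sh'(s)-\sum_rq_r\ln q_r,$$

which can be rewritten as

$$\sum_r\Psi(P_r(s))\le h(s)-sh'(s)=-s^2\frac{d}{ds}\frac{h(s)}s. \tag{9}$$

Divide by $s^2$ and integrate over $(0,s_0]$. Since $\lim_{s\downarrow0}h(s)/s=h'(0)\le1$, we obtain

$$\sum_r\int_0^{s_0}\frac{\Psi(P_r(s))}{s^2}\,ds\le1-\frac{h(s_0)}{s_0}.$$

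The rank is at least the number of recoverable records, so $h(s_0)\ge\sum_rP_r(s_0)$. This proves (8). ∎

*Theorem 4:* If a sequence of linear fountains, over any finite fields, achieves $(\alpha,\kappa)$, then $\kappa\ge\kappa^*(\alpha)$. Consequently, the least overhead with which linear fountains achieve $\alpha=1$ is exactly $\pi^2/6$.

*Proof:* Put $G_K(t)=K^{-1}\sum_rP_r(\kappa tK)$. Apply (8) with $s_0=\kappa K$, substitute $s=\kappa tK$, and use the convexity of $\Psi$. This gives

$$\kappa\ge G_K(1)+\int_0^1\frac{\Psi(G_K(t))}{t^2}\,dt.$$

By assumption, $\liminf_KG_K(t)\ge\alpha t$ for $0<t\le1$. Fatou's lemma and (6) yield $\kappa\ge\kappa^*(\alpha)$. Theorem 2 gives equality at $\alpha=1$. ∎

### B. A Lower Bound for Arbitrary Schemes

A general scheme may be nonlinear and may coordinate all the symbols it distributes. Lemma 1 does not cover such schemes. Nevertheless, the first two terms of $\kappa^*(\alpha)=\alpha+\alpha^2/2+\alpha^3/12+\cdots$ remain necessary.

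*Theorem 5:* Let $d$ be a power of two. Suppose that, for all $N$ and all nominal amounts, (1) can be met for the sets $\Gamma$ of size at most $d$. Then

$$\kappa\ge\alpha+\frac{d-1}{2d}\,\alpha^2. \tag{10}$$

In particular, every achievable pair satisfies $\kappa\ge\alpha+\alpha^2/2$.

*Proof:* Take $N>d^2$ and $y_n=1/d$, and put $\beta=\alpha(1-d^2/N)$. Let $\xi$ be uniform on $\mathbb F^K$. Write $H(\Gamma)$ for the entropy of $(E_n(\xi))_{n\in\Gamma}$ divided by $K\log|\mathbb F|$. The records in $R(\Gamma)\cap R(\Gamma')$ are determined by either group of collectors. Their entropy is thus at most the mutual information between the two groups, which means

$$H(\Gamma\cup\Gamma')\le H(\Gamma)+H(\Gamma')-\frac{|R(\Gamma)\cap R(\Gamma')|}K. \tag{11}$$

For $j\le d$, form $\Gamma$ from $j$ independent uniform draws of collectors. Set $H_j=\mathbb EH(\Gamma)$ and $b_{rj}=\Pr(r\in R(\Gamma))$. The draws are distinct with probability at least $1-d^2/N$, so $K^{-1}\sum_rb_{rj}\ge\beta j/d$. Averaging (11) over two independent such sets gives

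$$H_{2j}\le2H_j-\frac1K\sum_rb_{rj}^2\le2H_j-\Big(\frac{\beta j}d\Big)^2.$$

Divide by $2j$ and sum over $j=1,2,4,\dots,d/2$ to obtain

$$\frac{H_d}d\le H_1-\frac{\beta^2(d-1)}{2d^2}.$$

Here $H_1\le\kappa/d$ and $H_d\ge\beta$. Letting $N\to\infty$ proves (10), and letting $d\to\infty$ proves the last assertion. ∎

### C. Economic Properties

*Proposition 1:* Suppose that, on the ranges (5), the losses are strongly convex and the gains are strongly concave. If $\delta$ is small enough, Algorithm 1 converges to the optimum of $\mathbf{SWM}(\alpha,\kappa)$. At the limit, every agent has nonnegative utility and the designer's budget is balanced. Moreover, for every allocation $(\mathbf X^\circ,\mathbf Y^\circ,\mathbf Z^\circ)$ feasible in the ideal market $\mathbf{SWM}(1,1)$, the limiting welfare is at least

$$\alpha\sum_lW_l(\mathbf z_l^\circ)-\sum_mU_m(\kappa\mathbf x_m^\circ)-\sum_nV_n(\kappa\mathbf y_n^\circ). \tag{12}$$

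*Proof:* Dualize the constraints (4). They are strictly feasible, so there is no duality gap and optimal prices exist. The agents' objectives are strongly concave, so their bids are unique and Lipschitz in the prices. The dual function therefore has a Lipschitz gradient, and Step 6 is projected gradient descent on it. With a small enough constant step, this method converges to a minimizer of any such convex function that attains its minimum [20, Ch. 10]. The bids then converge to the unique maximizer of the Lagrangian at optimal prices, which is the primal optimum.

Every agent can bid zero and obtain zero utility, which gives individual rationality. The designer's net income is

$$\sum_{m,l}\eta_{ml}\Big(z_{ml}-\rho\sum_{n\in\Gamma_l}y_{mn}\Big)+\sum_{m,n}\mu_{mn}(y_{mn}-x_{mn}),$$

which vanishes by complementary slackness. Finally, $(\kappa\mathbf X^\circ,\kappa\mathbf Y^\circ,\alpha\mathbf Z^\circ)$ satisfies (4) and (5), and $W_l(\alpha\mathbf z)\ge\alpha W_l(\mathbf z)$ by concavity. This proves (12). ∎

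## V. Extensions

### A. Users With at Most Two Collectors

For the smallest departure from the model of [1], the lower bound of Theorem 5 is exact.

*Theorem 6:* Require (1) only for $|\Gamma|\le2$. Then the infimum of the overhead over all delivery schemes is $\alpha+\alpha^2/4$.

*Proof:* Necessity is (10) with $d=2$. For sufficiency, we may truncate the amounts at one. After an arbitrarily small relative increase, we may also assume that $\alpha$ and all $y_n$ are rational and at most one.

First let every $y_n$ belong to $\{0,\tfrac12,1\}$, and put $a=\alpha/2$. A collector with $y_n=1$ stores a fraction $\alpha$ of the plain records. For the collectors with $y_n=\frac12$, choose sets $A_n$ of density $a$ and one further set $B$ of density $a^2/(1-a)^2$. Make membership in all these sets independent, as with the marks in Theorem 1. Collector $n$ stores $A_n$ and $Ka^2/2$ parities on $B$, using its own rows. Its volume is $a+a^2/2=(\alpha+\alpha^2/4)y_n$.

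One such collector supplies the fraction $a$. Two of them supply the fraction $2a-a^2$ in plain form and leave exactly $Ka^2$ records of $B$ unknown. Their parities determine those records, for a total of $2a=\alpha$. Thus (1) holds.

For general amounts, we use the usual half-integral threshold rounding. Let $\sigma$ be uniform on $(0,\frac12)$. Set $\tilde y_n=0$ if $y_n<\sigma$, set $\tilde y_n=1$ if $y_n>1-\sigma$, and set $\tilde y_n=\frac12$ otherwise. Then $\mathbb E\tilde y_n=y_n$. If $y_n+y_{n'}\le1$, then always $\tilde y_n+\tilde y_{n'}\le1$, and the same holds with both inequalities reversed. Hence

$$\mathbb E\min\{1,\tilde y_n+\tilde y_{n'}\}=\min\{1,y_n+y_{n'}\}.$$

The vector $\tilde{\mathbf y}$ takes finitely many values, with rational probabilities. Split the dataset in these proportions and apply the preceding scheme to each part. ∎

### B. Recovery of a Specified Record

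A user may want one particular record and buy units until she can recover it. This is the random access problem studied for DNA storage in [17], [18], where $\nu$ is uniform on the columns of a generator matrix. Theorem 3 gives the constant of [18] with no assumption on the symmetry, field, length, or decoder of the code.

*Proposition 2:* For any linear fountain on $K$ records, let $T_r$ be the number of units drawn until record $r$ is recoverable. Then

$$\frac1K\sum_{r=1}^K\mathbb ET_r\ge\frac\pi4K.$$

*Proof:* We may assume that all $\mathbb ET_r$ are finite. Let units arrive by a Poisson process of rate one. The recovery time of a uniformly chosen record has distribution function $G=K^{-1}\sum_rP_r$ and mean $K^{-1}\sum_r\mathbb ET_r$. Let $Q$ be its quantile function. Let $s_0\to\infty$ in (8), and use Jensen's inequality and $\Psi'(v)=-\ln(1-v)$. We get

$$\frac1K\ge\int_0^\infty\frac{\Psi(G(s))}{s^2}\,ds=\int_0^1\frac{-\ln(1-v)}{Q(v)}\,dv.$$

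The Cauchy–Schwarz inequality then gives

$$\frac1K\int_0^1Q(v)\,dv\ge\Big(\int_0^1\sqrt{-\ln(1-v)}\,dv\Big)^2=\frac\pi4.$$

Since $\int_0^1Q(v)\,dv$ is the mean recovery time, the claim follows. ∎

## VI. Numerical Comparison

Table I evaluates the worst-case bounds at two operating points: full delivery ($\alpha=1$) and no overhead ($\kappa=1$). The entries for plain records are the classical covering and coverage constants [6], [7].

**TABLE I. Worst-Case Cost of Overlap**

| Scheme | Collectors per user | Infimum of $\kappa$ at $\alpha=1$ | Supremum of $\alpha$ at $\kappa=1$ |
|---|---|---|---|
| Plain records | at most 2 | $2$ | $3/4$ |
| Arbitrary codes | at most 2 | $5/4$ | $2\sqrt2-2\approx0.828$ |
| Plain records | any number | $\infty$ | $1-1/e\approx0.632$ |
| Linear fountains | any number | $\pi^2/6\approx1.645$ | less than $0.709$ |
| Arbitrary codes | any number | between $3/2$ and $\pi^2/6$ | between $0.708$ and $\sqrt3-1\approx0.732$ |

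By (12), the auction's welfare is at least 70.8% of the ideal market's gains minus its losses. Alternatively, it is at least all of those gains minus the losses from handling 1.65 times the volume.

## VII. Conclusion

In this paper, we removed the restriction that a user of non-exclusive data deals with a single collector. Coding makes amounts from different collectors additive at constant overhead, so an iterative auction can continue to price amounts alone. The optimal overhead is $\pi^2/6$ for linear fountains, and $5/4$ for arbitrary codes when users reach at most two collectors. For arbitrary codes and unrestricted access, we have proved only that it lies between $3/2$ and $\pi^2/6$. Closing this gap remains open.
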